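# The Sample Size for Learning Gaussian Bayesian Networks in Terms of the Inclusion Neighbourhood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Score-based methods for learning Bayesian networks look for an equivalence class which maximizes a quality criterion such as BIC. This paper asks how many observations are needed before the maximizer is the true class. For Gaussian networks with typical coefficients, the answer is given by the size of inclusion neighbourhoods.

Let $\nu$ be the largest number of inclusion neighbours of a submodel of the true network. Suppose that the coefficients are independent with bounded densities and that the eigenvalues of the covariance matrix lie between positive constants. It is proved that BIC, maximized over all networks, identifies the true class from a number of observations polynomial in $\nu$. No bound on degrees and no form of strong faithfulness is assumed. Conversely, every procedure which identifies all the submodels needs $\nu^2$ observations, up to a factor polynomial in the number of nodes. Thus a family of classes closed under removal of arrows is learnable from polynomially many observations if and only if its inclusion neighbourhoods have polynomial size.

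*Key words:* learning Bayesian networks, inclusion neighbourhood, BIC, sample complexity, faithfulness.

## 1 Motivation

### 1.1 Quality Criteria and the Amount of Data

A local search procedure moves between equivalence classes of Bayesian networks in order to increase a quality criterion. The natural moves lead to inclusion neighbours. Chickering [3] proved that these moves suffice to find the true class in the large sample limit. Studený [14] described every neighbour by a unique pair $([a,b],C)$ and showed that the sets $C$ form tufts, which can be read from the essential graph. The size of these tufts determines the cost of one step of the search.

The search is useful only if the true class maximizes the criterion for the data at hand. For a fixed faithful distribution, this eventually happens with the Bayesian information criterion (BIC) [3,7]. That statement does not say whether the required sample size is polynomial or exponential in the number of nodes. The true class has superexponentially many competitors, and any of them may fit well because of an accidental cancellation among the coefficients.

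### 1.2 Earlier Guarantees

Finite sample results usually exclude such cancellations by assumption. The analyses of the PC algorithm [9] and of greedy equivalence search [11] assume *strong faithfulness*, which is a lower bound on non-zero partial correlations. Raskutti and Uhler [12] need only a weaker condition, which separates the true graph from competitors with no more edges. Results on penalized estimators and Bayesian scores [1,16,18] assume *beta-min conditions* on regression coefficients over all orderings of the nodes. These guarantees have two limitations.

- The separation of the true class from its competitors is assumed, and it may be exponentially small in the form required. Uhler, Raskutti, Bühlmann and Yu [15] showed that strong faithfulness fails on a large part of the parameter space; see also [10]. They left open how the condition used for penalized likelihood compares with it.
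- The high-dimensional results need sparse graphs, often for every ordering of the nodes.

Two other works are related. Evans [4] showed that the difficulty of choosing between two models depends on their order of contact, and he studied this contact for graphical models. Franquesa Monés, Zhang and Uhler [5] bounded the number of independence tests in terms of the cliques of the essential graph. Their bounds count calls to an exact oracle rather than observations.

### 1.3 The Role of the Inclusion Neighbourhood

In this paper the separation is proved for all but a small fraction of coefficient values. The coefficients are random, as in [15], but only an upper bound on their densities is used. This is the setting of smoothed analysis [2,13].

The main result, Theorem 3.1, bounds the sample size needed by BIC by a polynomial in the size of inclusion neighbourhoods. The proof compares two quantities for a suitable measure $d$ of disagreement with the true class.

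1. The description of upper neighbours from [14] shows that there are at most $\nu^{12d}$ classes with disagreement $d$.
2. Such a class either has a number of extra edges proportional to $d$, or fits only if a number of independent coincidences proportional to $d$ occurs.

The second fact rests on an identity which reads edges and immoralities from derivatives of the likelihood at an arbitrary covariance matrix.

Section 2 fixes the terminology. The upper bound is stated in Section 3 and the lower bound in Section 4. The longer proofs are collected in the Appendix.

## 2 Basic Concepts

### 2.1 Networks and Their Equivalence

A *network* is an acyclic directed graph $G$ over a set $N$ of $n\ge3$ nodes. Its number of arrows is $|G|$. The parents of $b$ form the set $pa_G(b)$, and $fa_G(b)=pa_G(b)\cup\{b\}$. The largest size of a set of pairwise adjacent nodes is $\omega(G)$.

Two networks are *equivalent* iff they have the same underlying graph and the same immoralities [17]. For a function $h$ of a set $T\subseteq N$, put

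$$[\![h(T)]\!]_G=\sum_{b\in N}\{h(fa_G(b))-h(pa_G(b))\}.$$

This sum depends only on the equivalence class of $G$, because equivalent networks have the same standard imset [14, Theorem A.1].

For $|S|\in\{2,3\}$, let $c_G(S)=[\![\mathbf 1(S\subseteq T)]\!]_G$. It equals $1$ if some node of $S$ has all the other nodes of $S$ as parents, and $0$ otherwise. These numbers are values of the *characteristic imset* [8]. On pairs they indicate edges, and on triples they indicate triangles and immoralities. Hence they determine the equivalence class.

### 2.2 Inclusion Neighbourhood

A class $\mathcal L$ is a *submodel* of a class $\mathcal K$ if every conditional independence restriction of $\mathcal K$ is one of $\mathcal L$. If the classes differ and no class lies strictly between them, then $\mathcal L$ is an *upper neighbour* of $\mathcal K$ and $\mathcal K$ is a *lower neighbour* of $\mathcal L$. The following facts are taken from [14].

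**(F1)** $\mathcal L$ is an upper neighbour of $\mathcal K$ iff a member of $\mathcal L$ arises from some $K\in\mathcal K$ by removing one arrow $a\to b$ (Lemma 2.1 there, based on [3]).

**(F2)** The pair $([a,b],C)$ with $C=pa_K(b)\setminus\{a\}$ depends only on the two classes. Distinct neighbours of a fixed class have distinct pairs (Propositions 3.1 and 4.1 there).

**(F3)** Let $G^*$ be the essential graph of a class. Its lines form a triangulated graph. For each neighbour, after possibly exchanging $a$ and $b$, one has $C=(pa_{G^*}(b)\setminus\{a\})\cup X$, where the nodes of $X\cup\{b\}$ are pairwise joined by lines (Propositions 3.2 and 4.2 there).

**Definition 2.1** The *inclusion degree* $\nu(G)$ is the largest number of neighbours, upper and lower together, of a submodel of the class of $G$.

**Lemma 2.1** *If the cliques formed by the lines of an essential graph have at most $s$ nodes, then its class has at most $n^32^s$ neighbours. Moreover, with $\omega=\omega(G)$,*

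$$\max\Big\{\tbinom n2,\ \tbinom\omega2\,2^{\omega-2}\Big\}\le\nu(G)\le n^32^\omega .$$

**Proof:** Classify the non-empty complete sets of the graph of lines by their last node in a perfect numbering. This shows that there are at most $n2^{s-1}$ of them, so (F2) and (F3) give the first claim. By (F1), the underlying graph of a submodel is a subgraph of that of $G$, which gives the upper bound on $\nu(G)$.

The network without arrows has $\binom n2$ neighbours. Next, keep only the arrows of $G$ inside a largest clique. All complete networks on this clique are equivalent, so every pair $([a,b],C)$ inside it describes an upper neighbour. $\square$

In particular, $\nu(G)\ge n\ge3$.

### 2.3 Gaussian Networks with Smooth Parameters

A Gaussian distribution on $G$ is given by the equations

$$X_b/\sigma_b=\sum_{a\in pa_G(b)}z_{ab}X_a+\xi_b,\qquad b\in N,$$

where $\sigma_b>0$ and the $\xi_b$ are independent standard normal variables. Let $L$ be the matrix with $L_{bb}=1/\sigma_b$, with $L_{ab}=-z_{ab}$ for arrows $a\to b$, and with zeros elsewhere. The covariance matrix is $\Sigma=(LL^\top)^{-1}$. The set of all such matrices is denoted by $\mathcal M(G)$.

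**Definition 2.2** Let $\varphi,\kappa\ge1$. Random parameters $(\sigma,z)$ are *$\varphi$-smooth* if, given $\sigma$, the coefficients $z_{ab}$ are independent and have densities at most $\varphi$. A covariance matrix is *$\kappa$-bounded* if its eigenvalues lie in $[1/\kappa,\kappa]$.

The numbers $\sigma_b$ may be deterministic. They are not known to the learner.

**Example 2.1** Take any network and any parameters with a $\kappa$-bounded covariance matrix. Add to each coefficient an independent error, uniform on the interval between $\pm1/(2n\sqrt\kappa)$. This changes $L$ by at most $1/(2\sqrt\kappa)$ in norm. The new parameters are $n\sqrt\kappa$-smooth, and the new covariance matrix is always $4\kappa$-bounded.

**Example 2.2** Take a directed path with all $\sigma_b=1$ and independent coefficients uniform on $[-\frac12,\frac12]$. One can take $\varphi=1$ and $\kappa=4$. The correlation of the two end nodes is almost surely non-zero, and its modulus is at most $2^{1-n}$. Thus Definition 2.2 does not imply strong faithfulness with an inverse polynomial bound.

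### 2.4 The Criterion

For a network $H$ and a positive definite matrix $\Sigma$ with principal submatrices $\Sigma_T$, put

$$\Phi_H(\Sigma)=[\![\log\det\Sigma_T]\!]_H,\qquad \Delta_H(\Sigma)=\Phi_H(\Sigma)-\log\det\Sigma .$$

The number $\Delta_H(\Sigma)$ is twice the least Kullback–Leibler divergence from the normal distribution with covariance $\Sigma$ to the model $\mathcal M(H)$.

Let $\hat\Sigma$ be the second moment matrix of $m\ge n$ independent observations. Up to a term which does not depend on $H$,

$$\mathrm{BIC}(H)=-\tfrac m2\,\Phi_H(\hat\Sigma)-\tfrac12|H|\log m .$$

## 3 Upper Bound

### 3.1 Counting the Competitors

**Definition 3.1** A *discrepancy* between networks $G$ and $H$ is a set $S$ of two or three nodes with $c_G(S)\ne c_H(S)$. The *disagreement* $d(G,H)$ is the largest size of a collection of discrepancies in which any two share at most one node.

Thus $d(G,H)=0$ iff the networks are equivalent. The number of pairs adjacent in exactly one of the networks is at most $d(G,H)$. In particular,

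$$|H|-|G|\le d(G,H)\le\tbinom n2 .$$

**Proposition 3.1** *For every $d\ge1$, at most $\nu(G)^{12d}$ equivalence classes have disagreement $d$ with $G$.*

See Section A.1 for the proof.

### 3.2 Separation from the Competitors

Fix a network $G$ with $\varphi$-smooth parameters and a number $\delta\in(0,1)$. Put

$$Q=\nu(G)\,\varphi/\delta ,$$

and let $\pi_\kappa$ be the probability that the covariance matrix $\Sigma$ is not $\kappa$-bounded.

**Proposition 3.2** *For every $\kappa$ there are $\gamma\in(0,1)$ and $\tau_0>0$, depending only on $\kappa$, with the following property. With probability at least $1-\delta-\pi_\kappa$, every network $H$ which is not equivalent to $G$ satisfies*

$$\Delta_H(\Sigma)>Q^{-\tau_0}\qquad\text{or}\qquad|H|>|G|+\gamma\,d(G,H).$$

The proof occupies Sections A.2–A.4. In particular, every competitor with no more arrows than $G$ is separated from the true distribution by an inverse polynomial in $Q$.

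### 3.3 Recovery of the Equivalence Class

**Theorem 3.1** *For every $\kappa$ there are $\gamma,\tau>0$, depending only on $\kappa$, with the following property. Let $G$ be any network with $\varphi$-smooth parameters, let $\delta\in(0,1)$, and suppose that*

$$m\ge\big(\nu(G)\,\varphi/\delta\big)^{\tau}.$$

*With probability at least $1-\delta-\pi_\kappa$ over the parameters and the sample,*

$$\mathrm{BIC}(G)-\mathrm{BIC}(H)\ \ge\ \tfrac\gamma4\,d(G,H)\log m\qquad\text{for all networks }H\text{ over }N .$$

*In particular, the maximizers of BIC are exactly the networks equivalent to $G$.*

The proof is in Section A.5. The criterion does not involve $G$, $\kappa$ or $\varphi$, and the competitors are unrestricted.

**Example 3.1** By Lemma 2.1, a sample of size $(n^32^{\omega(G)}\varphi/\delta)^\tau$ suffices. This is polynomial whenever $\omega(G)=O(\log n)$. The condition covers networks with $O(\log n)$ parents per node and all networks with $O(\log n)$ layers, however dense. With probability tending to one, it also covers every acyclic orientation of a random graph with edge probability $\frac12$. In the last two cases a node can have linearly many parents.

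**Remark 3.1** The inequality also applies to a search which stops short of the global maximum. If its output has BIC within $x$ of the maximum, then the output has at most $4x/(\gamma\log m)$ wrong adjacencies.

## 4 Lower Bound

### 4.1 Distinguishing Upper Neighbours

Fix a positive integer $\alpha$. The *conjugate parameters* of a network $H$ are independent random variables such that $z_{ab}$ is normal with mean $0$ and variance $1/\alpha$, and $\alpha/\sigma_b^2$ is chi-square with $\alpha+|pa_H(b)|$ degrees of freedom. This is a prior of Geiger and Heckerman [6]. These parameters are $\sqrt\alpha$-smooth.

**Proposition 4.1** *There is an absolute constant $\alpha_0$ such that the following holds whenever $\alpha\ge\alpha_0n$.*

*(i) Under conjugate parameters, $\Sigma$ is $2$-bounded with probability at least $0.99$. The distribution of the sample depends only on the equivalence class.*

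*(ii) Let $\mathcal L_1,\dots,\mathcal L_M$ be distinct classes, each obtained by removing $j\ge1$ arrows from some member of one class $\mathcal K$. Suppose that a procedure, possibly randomized, uses $m$ observations and returns $\mathcal L_i$ with probability at least $\frac12$ under the conjugate parameters of $\mathcal L_i$, for every $i$. Then*

$$\max\{m,\alpha\}\ge\tfrac{\alpha}{36}\,(M/4)^{2/j}.$$

See Section A.6 for the proof.

**Corollary 4.1** Let $\omega=\omega(G)\ge5$ and $\alpha\ge\alpha_0n$. A procedure which identifies each submodel of $G$ with probability at least $\frac12$ under conjugate parameters needs

$$m\ \ge\ \frac{\alpha\,4^\omega}{100}\ \ge\ \frac{\alpha\,\nu(G)^2}{100\,n^6}.$$

**Proof:** The proof of Lemma 2.1 gives a submodel with $M=\binom\omega22^{\omega-2}\ge\frac52\,2^\omega$ upper neighbours. Proposition 4.1 with $j=1$ yields $\max\{m,\alpha\}\ge\alpha4^\omega/100>\alpha$. The second inequality follows from Lemma 2.1. $\square$

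**Example 4.1** The maximum over submodels in Definition 2.1 cannot be replaced by the neighbourhood size of the true class alone. Let $t\ge2$, $j=2^t$ and $n=jt$. Divide an ordering of the nodes into $j$ consecutive blocks of size $t$. In the complete network with this ordering, remove the arrow between the last two nodes $a,b$ of each block.

Every node $y$ of a later block forms an immorality $a\to y\leftarrow b$. Suppose that an equivalent network has an arrow from $y$ to another node $x$ of the block of $a$ and $b$. Acyclicity then forces the new immorality $a\to x\leftarrow b$, which is impossible. Hence all lines of the essential graph lie inside blocks, and the class has at most $n^32^t\le n^4$ neighbours.

The immoralities determine the ordered partition into blocks. Varying the ordering therefore gives at least $n!/(t!)^j\ge(j!)^t\ge(j/e)^{jt}$ classes. By Proposition 4.1, identifying all of them requires $n^{\Omega(\log n)}$ observations.

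### 4.2 Characterization of Learnable Families

Consider a family $\mathcal F$ of equivalence classes over node sets of varying size. Call it *polynomially learnable* if, for every $\kappa$, some procedure has the following property. Using a number of observations polynomial in $n$ and $\varphi$, it finds the true class with probability at least $\frac12$ whenever this class lies in $\mathcal F$, the parameters are $\varphi$-smooth and $\pi_\kappa\le0.1$.

**Corollary 4.2** Suppose that $\mathcal F$ contains all upper neighbours of its members. The following conditions are equivalent.

(a) $\mathcal F$ is polynomially learnable.

(b) $\mathcal F$ is polynomially learnable by maximizing BIC over all networks.

(c) The members of $\mathcal F$ have at most $n^{O(1)}$ inclusion neighbours.

(d) The members of $\mathcal F$ satisfy $\omega=O(\log n)$.

**Proof:** The family contains every submodel of each member. Hence (c) bounds $\nu$, and Theorem 3.1 with $\delta=0.4$ gives (b). Clearly (b) implies (a). Corollary 4.1 with $\alpha=\lceil\alpha_0n\rceil$ shows that (a) implies (d). Lemma 2.1 shows that (d) implies (c). $\square$

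## 5 Conclusions

The size of the inclusion neighbourhood was studied in [14] as the cost of a step of local search. For Gaussian networks with typical coefficients, it also determines the amount of data needed, up to a polynomial. On a family closed under removal of arrows, a step of the search has polynomial size exactly when learning from polynomially many observations is possible. Whenever such learning is possible, the ordinary BIC achieves it.

The results have three limitations. The exponent $\tau$ depends on $\kappa$ and is not shown to match the exponent $2$ of the lower bound. Theorem 3.1 concerns the global maximum and gives no fast algorithm for finding it. Discrete networks are not treated.

## A Appendix

### A.1 Counting by Upper Neighbours

We begin with **Proposition 3.1**.

**Proof:** Write $\nu=\nu(G)$ and let $d(G,H)=d$. Choose $d$ discrepancies as in Definition 3.1. Let $U$ be their union and $F$ the set of pairs contained in one of them. Then $|U|,|F|\le3d$. By maximality, every discrepancy contains a pair from $F$.

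Record the following data:

- the chosen discrepancies, with at most $n^{3d}$ possibilities;
- which pairs of $F$ are edges of $H$, with at most $2^{3d}$ possibilities;
- an ordering of $U$ consistent with $H$, with at most $n^{3d}$ possibilities;
- the sets $pa_H(b)\setminus U$ for $b\in U$.

These data determine the underlying graph of $H$ and the direction of every edge meeting $U$. Thus they determine $c_H(S)$ whenever $|S\cap U|\ge2$. For all other $S$ one has $c_H(S)=c_G(S)$. So the data determine the class of $H$.

It remains to count the last item. Fix $b\in U$. Obtain $G^b$ and $H^b$ from $G$ and $H$ by deleting all arrows which meet $U\setminus\{b\}$. These two networks have no discrepancy, so they lie in one class $\mathcal L$. This class is a submodel of the class of $G$ and is determined by $G$, $U$ and $b$.

The set $P=pa_H(b)\setminus U$ is the parent set of $b$ in $H^b$. If $a\in P$, then removing $a\to b$ gives an upper neighbour of $\mathcal L$ with the pair $([a,b],P\setminus\{a\})$. By (F2), this neighbour determines $P$. Hence there are at most $1+\nu$ possible sets $P$.

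The number of classes is therefore at most $(2n^2(1+\nu))^{3d}\le\nu^{12d}$. $\square$

### A.2 Derivatives of the Criterion

Symmetric matrices carry the scalar product $\langle Y,Y'\rangle=\operatorname{tr}YY'$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix or linear map. The symbol $\|\cdot\|$ denotes the operator norm of a linear or multilinear map. Constants in $O(\cdot)$ depend only on $\kappa$.

We use one standard fact about subspaces of equal dimension. If every unit vector of the first is within $\eta$ of the second, then their orthogonal projections differ by at most $\eta$ in operator norm.

Write $\Sigma=R^\top R$ with $R$ square. Let $P_T$ be the orthogonal projection onto the span of the columns of $R$ indexed by $T$. Then

$$\det\big(R^\top(I+Y)R\big)_T=\det\Sigma_T\cdot\det(I+P_TYP_T).$$

Expanding the logarithm gives

$$\Phi_H\big(R^\top(I+Y)R\big)=\Phi_H(\Sigma)+\langle A_H,Y\rangle-\tfrac12\langle Y,\Pi_HY\rangle+\tfrac13\Theta_H[Y,Y,Y]+\cdots,\tag{A.1}$$

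where

$$A_H=[\![P_T]\!]_H,\qquad\Pi_HY=[\![P_TYP_T]\!]_H,\qquad\Theta_H[Y,Y',Y'']=[\![\operatorname{tr}P_TYP_TY'P_TY'']\!]_H .$$

The form $\Theta_H$ is symmetric. If $|Y|\le\frac12$, the terms of order three and higher in (A.1) sum to $O(n|Y|^3)$.

**Lemma A.1** If $\Sigma\in\mathcal M(H)$, then $A_H=I$ and the following hold.

(i) $\Pi_H$ is the orthogonal projection onto a space $\mathcal T_H$ of dimension $n+|H|$.

(ii) $\|\Theta_H\|\le3$, and $\Theta_H$ vanishes when two of its arguments are orthogonal to $\mathcal T_H$.

**Proof:** Write $\Sigma=(LL^\top)^{-1}$ with parameters on $H$. The columns $v_b$ of $RL$ are orthonormal. The scalar product of $v_b$ with column $a$ of $R$ is $\operatorname{cov}(\xi_b,X_a)$, which is zero if $a$ precedes $b$ in a consistent ordering. Hence $P_{fa(b)}=P_{pa(b)}+v_bv_b^\top$, and $A_H=I$.

The term of $\Pi_H$ belonging to $b$ is the orthogonal projection onto

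$$\{v_bx^\top+xv_b^\top:\ x\in\operatorname{range}P_{fa(b)}\}.\tag{A.2}$$

This space has dimension $|fa(b)|$. The matrices in the spaces of earlier nodes annihilate $v_b$. So the spaces (A.2) are mutually orthogonal, which proves (i).

For (ii), replace the three factors $P_{fa(b)}$ by $P_{pa(b)}$ one at a time. The term of $\Theta_H$ belonging to $b$ becomes a sum of three terms. Up to a permutation of the arguments, each is bounded by $|Yv_b|\,\|Y'\|\,|Y''v_b|$. Summing over $b$ by the Cauchy–Schwarz inequality gives $\|\Theta_H\|\le3$.

If $Y\perp\mathcal T_H$, then $P_{fa(b)}Yv_b=0$, and so $P_{fa(b)}YP_{fa(b)}=P_{pa(b)}YP_{pa(b)}$. If this holds for two arguments, the two traces belonging to $b$ coincide. $\square$

**Lemma A.2** Let $\Sigma$ be positive definite with $\Delta=\Delta_H(\Sigma)\le1$. Then $|A_H-I|^2\le8\Delta$. Moreover, there are $\tilde\Pi_H$, $\tilde\Theta_H$ and $\tilde{\mathcal T}_H$ with the properties (i) and (ii) of Lemma A.1 such that

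$$\|\Pi_H-\tilde\Pi_H\|+\|\Theta_H-\tilde\Theta_H\|=O(n\sqrt\Delta).$$

**Proof:** Form a matrix $\tilde L$ as in Section 2.3 from the regressions, under $\Sigma$, of each node on its parents in $H$. Column $b$ of $R\tilde L$ is a unit vector spanning the range of $P_{fa(b)}-P_{pa(b)}$. Hence

$$A_H=R\tilde L\tilde L^\top R^\top,\qquad\operatorname{tr}A_H=n,\qquad\log\det A_H=-\Delta .$$

The eigenvalues of $A_H$ therefore satisfy $\sum_i(\lambda_i-1-\log\lambda_i)=\Delta\le1$. They lie in $[e^{-2},4]$, where $\lambda-1-\log\lambda\ge(\lambda-1)^2/8$. This proves the first claim.

The matrix $\tilde R=A_H^{-1/2}R$ satisfies $\tilde R^\top\tilde R=(\tilde L\tilde L^\top)^{-1}\in\mathcal M(H)$. Define the new objects using $\tilde R$ in place of $R$. Each projection $P_T$ changes by at most $\|A_H^{-1/2}-I\|=O(\sqrt\Delta)$, and the sums have $2n$ terms. $\square$

### A.3 Reading Discrepancies from Derivatives

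From now on $\Sigma\in\mathcal M(G)$. Put $\Psi=\Phi_H-\Phi_G$, so that $\Psi(\Sigma)=\Delta_H(\Sigma)$, and put

$$A=A_H-I,\quad\Pi=\Pi_H-\Pi_G,\quad\Theta=\Theta_H-\Theta_G,\quad\tilde\Pi=\tilde\Pi_H-\Pi_G,\quad\tilde\Theta=\tilde\Theta_H-\Theta_G .$$

For an ordered pair $e$ of distinct nodes, let $E_e$ be the matrix with a single entry $1$ at position $e$. Define

$$B_e=R^{-\top}E_eR^\top,\qquad Y_e=B_e+B_e^\top,\qquad Y_{ee'}=B_eB_{e'}^\top+B_{e'}B_e^\top .$$

**Lemma A.3** If $\{a,b\}$ is a discrepancy, then with $e=(a,b)$ and $e'=(b,a)$,

$$\big|\langle A,Y_{ee'}\rangle-\langle\Pi Y_e,Y_{e'}\rangle\big|=2 .\tag{A.3}$$

If $\{a,b,c\}$ is a discrepancy, then with $e=(a,b)$, $e'=(b,c)$ and $e''=(c,a)$,

$$\big|2\Theta[Y_e,Y_{e'},Y_{e''}]-\langle\Pi Y_e,Y_{e'e''}\rangle-\langle\Pi Y_{e'},Y_{ee''}\rangle-\langle\Pi Y_{e''},Y_{ee'}\rangle\big|=2 .\tag{A.4}$$

**Proof:** Let $S$ be the discrepancy. Put $W=I+\sum x_eE_e$, where the sum runs over the two or three listed pairs. Let $\partial$ denote the mixed derivative at zero, taken once in each variable $x_e$.

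If $S\not\subseteq T$, then $(W\Sigma W^\top)_T$ does not depend on the variable in a row belonging to $S\setminus T$. If $S\subseteq T$, its determinant is $(\det W)^2\det\Sigma_T$. Here $\det W$ equals $1-x_ex_{e'}$ for a pair and $1+x_ex_{e'}x_{e''}$ for a triple. Consequently

$$\partial\log\det(W\Sigma W^\top)_T=\pm2\cdot\mathbf 1(S\subseteq T),$$

with a sign depending only on $|S|$. Therefore

$$\partial\,\Psi(W\Sigma W^\top)=\pm2\,(c_H(S)-c_G(S)).$$

On the other hand, $W\Sigma W^\top=R^\top(I+Y)R$ with $I+Y=(I+\sum x_eB_e)(I+\sum x_eB_e)^\top$. Computing the same derivative from (A.1) gives (A.3) and (A.4). $\square$

**Remark A.1** The space $\mathcal T_G$ is the tangent space of $\mathcal M(G)$ in the coordinates $Y$; see Section A.4. By (A.3), two Gaussian network models with different underlying graphs have different tangent spaces at every common point. Evans [4, Theorem 4.2] obtained a conclusion of this kind outside a null set, for a wider class of models.

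Call a finite family of vectors $(y_j)$ a *Bessel family* if $|\sum_jx_jy_j|=O(|x|)$ for all coefficient vectors $x$. This implies that $\sum_j|By_j|^2=O(|B|^2)$ for every linear map $B$. If $\|R\|$ and $\|R^{-1}\|$ are $O(1)$, then the matrices $Y_e$ form a Bessel family and $|Y_{ee'}|=O(1)$.

### A.4 Probability of a Good Fit

Condition on $\sigma$. Neither $\Delta_H$ nor differences of BIC change when variables are rescaled. We may therefore replace $X_a$ by $X_a/t_a$, where the $t_a$ are independent of everything else and uniform on $[1,2]$.

The new parameter $\theta=(t,z)$ has at most $n^2$ independent coordinates, with densities at most $\varphi$. The new matrix $L$ is the old one multiplied on the left by $\operatorname{diag}(t)$, and $\Sigma(\theta)=(LL^\top)^{-1}$. Let $\Omega$ be the set of $\theta$ with $t\in[1,2]^N$ for which the original covariance matrix is $\kappa$-bounded. On $\Omega$, the matrix $\Sigma(\theta)$ is $4\kappa$-bounded.

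Fix $\theta\in\Omega$ and a factor $R$ of $\Sigma(\theta)$. For a direction $\mu=(\dot t,\dot z)$ put

$$\iota\mu=R^{-\top}\,\Sigma'(\theta)[\mu]\,R^{-1}.$$

Then $\iota$ is an isomorphism onto $\mathcal T_G$, and

$$\|\iota\|,\quad\|\iota^{-1}\|,\quad\|\Sigma''(\theta)\|\ =\ O(1).\tag{A.5}$$

Indeed, $\dot L=\operatorname{diag}(\dot t/t)L-\operatorname{diag}(t)\dot z$, with $\dot z$ viewed as a matrix. The diagonal of $\dot L$ determines $\dot t$, and the other entries then determine $\dot z$. So $|\dot L|$ and $|\mu|$ are comparable, and column $b$ of $\dot L$ is an arbitrary vector supported on $fa_G(b)$. Further,

$$\iota\mu=-(RL)(V+V^\top)(RL)^\top,\qquad V=L^{-1}\dot L .$$

The range is thus the sum of the spaces (A.2). The matrix $RL$ is orthogonal and $V$ is triangular, so $|V|\le|\iota\mu|\le2|V|$. The bound on $\Sigma''$ follows from the product rule, since $\|L\|$ and $\|L^{-1}\|$ are $O(1)$.

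Let $f(\theta)$ be the gradient of $\Psi$ at $\Sigma(\theta)$, written in a fixed orthonormal basis of the symmetric matrices. It is a signed sum of at most $4n$ matrices $\Sigma_T^{-1}$, padded by zeros. Hence it has at most $n^2$ components, which are rational functions of degree $n^{O(1)}$ with a common denominator not vanishing on $\Omega$. By (A.1), for $y=R^\top YR$,

$$\begin{aligned}\langle y,f(\theta)\rangle&=\langle Y,A\rangle,\\ \langle y,f'(\theta)\mu\rangle&=-\langle Y,\Pi\iota\mu\rangle,\\ \langle y,f''(\theta)[\mu,\mu']\rangle&=2\Theta[Y,\iota\mu,\iota\mu']-\langle\Pi Y,R^{-\top}\Sigma''(\theta)[\mu,\mu']R^{-1}\rangle .\end{aligned}\tag{A.6}$$

In particular, $|f(\theta)|=O(\sqrt{\Delta_H})$ if $\Delta_H=\Delta_H(\Sigma(\theta))\le1$.

**Lemma A.4** There is $\gamma\in(0,1)$, depending only on $\kappa$, with the following property. Suppose that

$$\theta\in\Omega,\qquad d=d(G,H)\ge1,\qquad|H|-|G|\le\gamma d,\qquad n^4\Delta_H\le\gamma^2 .$$

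Then at least one of the following holds.

(a) At least $\gamma d/2$ singular values of $f'(\theta)$ are at least $\gamma/n$.

(b) One has $\|f''(\theta)\|=O(1)$. There are Bessel families $(y_j)$, $(\mu_j)$, $(\mu'_j)$, indexed by a set of size between $d/2$ and $d$, such that $|\langle y_j,f''(\theta)[\mu_j,\mu_j']\rangle|\ge\frac14$ for all $j$.

**Proof:** The implied constants below do not depend on $\gamma$, which is taken sufficiently small. By Lemma A.2, $|A|=O(\gamma)$, and both $\|\Pi-\tilde\Pi\|$ and $\|\Theta-\tilde\Theta\|$ are $O(\gamma/n)$.

I. Suppose that $|\tilde\Pi|^2\ge3\gamma d$. Since $\tilde\Pi_H$ and $\Pi_G$ are orthogonal projections,

$$|\tilde\Pi|^2=|H|-|G|+2|\tilde\Pi\,\Pi_G|^2 .$$

Hence $|\tilde\Pi\Pi_G|^2\ge\gamma d$. This map has at most $n^2$ singular values, all at most $1$. Those below $\sqrt{\gamma/2}/n$ contribute at most $\gamma/2$ to the sum of squares. So at least $\gamma d/2$ of them are at least $\sqrt{\gamma/2}/n$. For small $\gamma$, (A.5) and (A.6) give (a).

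II. Suppose that $|\tilde\Pi|^2<3\gamma d$. Then $\sum_e|\tilde\Pi Y_e|^2=O(\gamma d)$. Take $d$ discrepancies as in Definition 3.1. No two contain the same pair. Thus, for at least $d/2$ of them, every pair $e$ inside the discrepancy satisfies $|\tilde\Pi Y_e|=O(\sqrt\gamma)$. Index these discrepancies by $j$.

By (A.3), none of them has two elements. For each of them, (A.4) gives

$$|\tilde\Theta[Y_e,Y_{e'},Y_{e''}]|\ge1-O(\sqrt\gamma).$$

Split each argument $Y$ into $Y^\parallel=\Pi_GY$ and $Y^\perp=Y-Y^\parallel$. One has

$$\tilde\Pi Y^\parallel=(I-\tilde\Pi_H)\tilde\Pi Y,\qquad\tilde\Pi Y^\perp=\tilde\Pi_HY^\perp=\tilde\Pi_H\tilde\Pi Y,$$

and both have norm $O(\sqrt\gamma)$. So $Y^\perp$ is orthogonal to $\mathcal T_G$ and within $O(\sqrt\gamma)$ of the orthogonal complement of $\tilde{\mathcal T}_H$. By property (ii) of Lemma A.1, the four terms with at least two arguments of type $\perp$ are $O(\sqrt\gamma)$.

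One of the other four terms therefore has modulus at least $\frac15$. By symmetry, write it as $\tilde\Theta[Z_j,Z_j',Z_j'']$ with $Z_j',Z_j''\in\mathcal T_G$. Note that $|\Pi Z_j|=O(\sqrt\gamma)$. Put

$$y_j=R^\top Z_jR,\qquad\mu_j=\iota^{-1}Z_j',\qquad\mu_j'=\iota^{-1}Z_j''.$$

Each of these families arises from distinct matrices $Y_e$ by applying one of two fixed projections and then a fixed bounded map. Hence they are Bessel families. By (A.5) and (A.6), $\|f''(\theta)\|=O(1)$ and

$$|\langle y_j,f''(\theta)[\mu_j,\mu_j']\rangle|\ge\tfrac25-O(\sqrt\gamma)\ge\tfrac14 .\qquad\square$$

**Lemma A.5** Let $\theta\in\mathbb R^p$ have independent coordinates with densities at most $\varphi$. Let $g$ have $q$ components, each a ratio of polynomials of degree at most $D$. Let $k\ge1$ and $\zeta,\eta>0$. Consider the event that the denominators are non-zero, all components of $g(\theta)$ have modulus at most $\zeta$, and some $k\times k$ minor of $g'(\theta)$ has modulus at least $\eta^k$. Its probability is at most $(2pqD\varphi\zeta/\eta)^k$.

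**Proof:** There are at most $(pq)^k$ minors. Fix one, and condition on the coordinates outside its columns. Its rows define a rational map from $\mathbb R^k$ to $\mathbb R^k$. By Bézout's theorem, each value has at most $D^k$ preimages with non-zero Jacobian. By the area formula, the relevant set has volume at most $D^k(2\zeta)^k/\eta^k$. The conditional density is at most $\varphi^k$. $\square$

The sum of the squared $k\times k$ minors of a matrix is the $k$-th elementary symmetric function of its squared singular values. Thus a $q\times p$ matrix with $k$ singular values at least $s$ has a $k\times k$ minor of modulus at least $(s/\sqrt{pq})^k$. This is how Lemma A.5 will be applied.

**Lemma A.6** There are $\gamma_1,\tau_1>0$, depending only on $\kappa$, with the following property. If $d=d(G,H)\ge1$, $|H|-|G|\le\gamma d$ and $0<\varepsilon\le n^{-\tau_1}$, then

$$\Pr(\theta\in\Omega,\ \Delta_H\le\varepsilon)\le\big(n^{O(1)}\varphi\,\varepsilon^{1/4}\big)^{\lceil\gamma_1d\rceil}.$$

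**Proof:** Put $k=\lceil\gamma_1d\rceil$ and $\eta=\varepsilon^{1/4}$, where $\gamma_1\le\gamma/2$ is taken sufficiently small. The implied constants do not depend on $\gamma_1$. Choose $\tau_1$ so that $n^4\varepsilon\le\gamma^2$ and $n^3\eta\le\gamma$. On the event in question, $|f(\theta)|=O(\eta^2)$.

I. By Lemma A.5, the part of the event on which $f'(\theta)$ has a $k\times k$ minor of modulus at least $\eta^k$ has probability at most $(n^{O(1)}\varphi\eta)^k$. Consider any other $\theta$ in the event. Alternative (a) of Lemma A.4 would give such a minor, so alternative (b) holds.

II. Put $J=f'(\theta)$. Start with the empty submatrix, whose determinant is $1$. Add one row and one column as long as this can multiply the modulus of the determinant by at least $\eta$. The process stops at an invertible submatrix $J_{11}$ of order $\rho<k$; in particular $\rho<\gamma_1d$. The entries of the Schur complement

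$$g=J_{22}-J_{21}J_{11}^{-1}J_{12}$$

are the ratios of determinants just considered. So they have modulus less than $\eta$.

With the rows and columns of $J_{11}$ fixed, $g$ is a rational function of $\theta$ of degree $n^{O(1)}$. Its differential is $dg=U^\top(dJ)V$, where

$$U=\begin{pmatrix}-J_{11}^{-\top}J_{21}^\top\\ I\end{pmatrix},\qquad V=\begin{pmatrix}-J_{11}^{-1}J_{12}\\ I\end{pmatrix}.$$

III. We show that $g'(\theta)$ has $k$ singular values which are not small. Let $\bar y_j$ and $\bar\mu_j$ be the orthogonal projections of $y_j$ and $\mu_j$ onto the ranges of $U$ and $V$. These ranges have codimension $\rho$, so the Bessel property gives

$$\sum_j\big(|y_j-\bar y_j|^2+|\mu_j-\bar\mu_j|^2\big)=O(\rho)=O(\gamma_1d).$$

Hence there are $h\ge d/4$ indices for which both errors are $O(\sqrt{\gamma_1})$. On these indices form the matrix

$$\Lambda_{jl}=\langle\bar y_j,f''(\theta)[\bar\mu_j,\mu_l']\rangle .$$

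For small $\gamma_1$, its diagonal entries have modulus at least $\frac18$. Its rows have norm $O(1)$, because $(\mu_l')$ is a Bessel family. So its singular values have sum at least $h/8$ and sum of squares $O(h)$.

The singular values which are at least $\frac1{16}$ have sum at least $h/16$. By the Cauchy–Schwarz inequality, there are at least $h/O(1)$ of them. For small $\gamma_1$ this number is at least $\gamma_1d$, and hence at least $k$.

Write $\bar y_j=Ux_j$ and $\bar\mu_j=Vx_j'$. The identity blocks show that $|x_j|,|x_j'|=O(1)$. Now $\Lambda_{jl}=\langle x_jx_j'^\top,g'(\theta)\mu_l'\rangle$, with the entrywise scalar product. Thus $\Lambda=\Lambda_1g'(\theta)\Lambda_2$, where $\|\Lambda_1\|=O(\sqrt h)=O(n)$ and $\|\Lambda_2\|=O(1)$. Consequently $g'(\theta)$ has $k$ singular values at least $n^{-O(1)}$.

IV. Apply Lemma A.5 to $g$, whose components are at most $\eta$ and whose derivative has a $k\times k$ minor of modulus at least $n^{-O(k)}$. Each choice of the rows and columns of $J_{11}$ contributes probability at most $(n^{O(1)}\varphi\eta)^k$. There are at most $n^{4k}$ choices. $\square$

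Fix one representative $H$ of each class other than that of $G$. Call a collection of events, one for each $H$, *rare* if the event for $H$ has probability at most $Q^{-17d(G,H)}$. By Proposition 3.1, the union of a rare collection has probability at most

$$\sum_{d\ge1}Q^{-5d}\le\delta/4 .$$

We can now derive **Proposition 3.2**.

**Proof:** Take $\gamma$ from Lemma A.4 and put $\varepsilon=Q^{-\tau_0}$. Recall that $Q\ge\max\{n,\varphi\}$. For sufficiently large $\tau_0$, Lemma A.6 shows that the events

$$\theta\in\Omega,\qquad\Delta_H\le\varepsilon,\qquad|H|-|G|\le\gamma\,d(G,H)\tag{A.7}$$

form a rare collection. This holds for every $\sigma$, and $\Pr(\theta\notin\Omega)=\pi_\kappa$. $\square$

### A.5 Sampling Error

The next proof is that of **Theorem 3.1**.

**Proof:** Keep $\varepsilon=Q^{-\tau_0}$ and $\eta=\varepsilon^{1/4}$, and write $d=d(G,H)$. The constant $\tau_0$ is chosen sufficiently large first, and $\tau$ afterwards.

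I. *Exceptional parameters.* For each $H$, consider the event that $\theta\in\Omega$, $\Delta_H\le\varepsilon$, and $f'(\theta)$ has $d$ singular values at least $n^2\eta$. By Lemma A.5, its probability is at most $(n^{O(1)}\varphi\eta)^d$. These events form a rare collection. Fix $\theta\in\Omega$ outside their union and outside the events (A.7). The excluded parameters have probability at most $\pi_\kappa+\delta/2$.

II. *A competitor which fits has few directions in which to gain.* Suppose that $\Delta_H\le\varepsilon$. Then $|H|-|G|>\gamma d$. By Step I, (A.5), (A.6) and Lemma A.2, there is a subspace $\mathcal T'\subseteq\mathcal T_G$ of codimension less than $d$ on which

$$|\tilde\Pi_HY-Y|=|\tilde\Pi Y|\le\eta'|Y|,\qquad\eta'=O(n^2\eta)<1 .$$

The space $\mathcal T''=\tilde\Pi_H\mathcal T'$ has the same dimension as $\mathcal T'$, and their projections differ by at most $\eta'$.

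Let $\mathcal Z_H$ be spanned by $A$ and by the orthogonal complement of $\mathcal T''$ in $\tilde{\mathcal T}_H$. This space does not depend on the sample, and

$$\dim\mathcal Z_H\le|H|-|G|+d\le2d .$$

Write $Y_H$ for the projection of a symmetric matrix $Y$ onto $\mathcal Z_H$. Then

$$\langle Y,\tilde\Pi Y\rangle=|\tilde\Pi_HY|^2-|\Pi_GY|^2\le|Y_H|^2+\eta'|Y|^2 .$$

Also, by Lemma A.2,

$$\Delta_H+\langle A,Y\rangle\ge\tfrac18|A|^2-|A|\,|Y_H|\ge-2|Y_H|^2 .$$

For $|Y|\le\frac12$, the expansion (A.1) therefore gives

$$\Psi\big(R^\top(I+Y)R\big)\ge-3|Y_H|^2-O(n^2\eta|Y|^2)-O(n|Y|^3).\tag{A.8}$$

III. *Exceptional samples.* Write $\hat\Sigma=R^\top(I+Y)R$. Then $I+Y$ is the second moment matrix of $m$ standard normal vectors. Since $\mathbb E\,m|Y|^2=n(n+1)$, with probability at least $1-\delta/4$ one has

$$m|Y|^2\le8n^2/\delta .\tag{A.9}$$

Let $B$ be symmetric with $|B|=1$. Diagonalizing $B$ and using the moment generating function of the chi-square distribution gives $\mathbb E\exp(sm\langle B,Y\rangle)\le\exp(2ms^2)$ for $|s|\le\frac14$. Hence

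$$\Pr\big(\langle B,Y\rangle>\sqrt{8x/m}\big)\le e^{-x}\qquad\text{for }0<x\le m/8 .$$

The unit sphere of $\mathcal Z_H$ has a $\frac12$-net of at most $25^d$ points. So $\Pr(m|Y_H|^2>32x)\le25^de^{-x}$. Take $x=20d\log Q$, which is at most $m/8$ for large $\tau$. The resulting events form a rare collection. With probability at least $1-\delta/4$, therefore,

$$m|Y_H|^2\le640\,d\log Q\qquad\text{for all }H\text{ with }\Delta_H\le\varepsilon .\tag{A.10}$$

IV. *Comparison of scores.* Assume (A.9) and (A.10). We have

$$2\big(\mathrm{BIC}(G)-\mathrm{BIC}(H)\big)=m\Psi(\hat\Sigma)+(|H|-|G|)\log m .\tag{A.11}$$

Suppose first that $\Delta_H\le\varepsilon$. After multiplication by $m$, the first error term in (A.8) is at most $1$ for large $\tau_0$, and the second is at most $1$ for large $\tau$. So (A.11) is at least

$$\gamma d\log m-2000\,d\log Q\ge\tfrac\gamma2\,d\log m,$$

provided that $\tau\ge4000/\gamma$.

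Suppose next that $\Delta_H>\varepsilon$. Each of the $4n$ log-determinants in $\Psi$ changes by at most $2\sqrt n\,|Y|$ between $\Sigma$ and $\hat\Sigma$. By (A.9), $\Psi(\hat\Sigma)\ge\varepsilon/2$ for large $\tau$. Then (A.11) is at least $m\varepsilon/2-n^2\log m$. For large $\tau$ and every $m\ge Q^\tau$, this is at least $n^2\log m\ge d\log m$.

The total excluded probability is at most $\pi_\kappa+\delta$. $\square$

### A.6 Conjugate Parameters

It remains to prove **Proposition 4.1**.

**Proof:** I. The off-diagonal part of $L$ has independent centred normal entries of variance $1/\alpha$ or $0$. By the usual net argument, its norm is at most an absolute constant times $\sqrt{n/\alpha}$ with probability at least $0.995$. For large $\alpha_0$, chi-square tail bounds place all $L_{bb}$ in $[0.9,1.1]$ with probability at least $0.995$. Thus $\|L-I\|\le0.2$ with probability at least $0.99$, and then $\Sigma$ is $2$-bounded.

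II. We compute the density of the sample, as in [6]. Let $b$ have $k$ parents, and let $\ell$ be column $b$ of $L$. Its prior density is proportional to $\ell_b^{\alpha+k-1}e^{-\alpha|\ell|^2/2}$. Its factor in the likelihood is $(2\pi)^{-m/2}\ell_b^me^{-m\ell^\top\hat\Sigma\ell/2}$.

Put $B=I+(m/\alpha)\hat\Sigma$. Integrating first over the parent coordinates and then over $\ell_b>0$ gives $r(fa(b))/r(pa(b))$, where

$$r(T)=(\pi\alpha)^{-m|T|/2}\,(\det B_T)^{-(\alpha+m+|T|-1)/2}\prod_{i=0}^{|T|-1}\frac{\Gamma(\frac{\alpha+m+i}2)}{\Gamma(\frac{\alpha+i}2)} .$$

The density under $H$ is $\exp[\![\log r(T)]\!]_H$, which depends only on the class. This proves (i).

III. A procedure may ignore observations, so we may replace $m$ by $\max\{m,\alpha\}$. Let $\mathcal E$ be the event that $\hat\Sigma_{aa}\le3$ for all $a$. By Step I and chi-square tail bounds, $\mathcal E$ has probability at least $\frac34$ under every class, if $\alpha_0$ is large.

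Consider the move to an upper neighbour with pair $([a,b],C)$, and put $k=|C|$. Let $s_a,s_b$ be the diagonal entries of the Schur complement of $B_C$ in $B_{C\cup\{a,b\}}$. Let $\varrho$ be its off-diagonal entry divided by $\sqrt{s_as_b}$. The move multiplies the density by

$$\frac{r(C\cup\{a\})\,r(C\cup\{b\})}{r(C)\,r(C\cup\{a,b\})}=\frac{\Gamma(\frac{\alpha+k+1}2)\,\Gamma(\frac{\alpha+m+k}2)}{\Gamma(\frac{\alpha+k}2)\,\Gamma(\frac{\alpha+m+k+1}2)}\,\sqrt{s_as_b}\,(1-\varrho^2)^{(\alpha+m+k+1)/2}.$$

Since $\sqrt{x-\frac12}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$, the first factor is at most $\sqrt{2\alpha/m}$. On $\mathcal E$, both $s_a$ and $s_b$ are at most $1+3m/\alpha\le4m/\alpha$. Hence, on $\mathcal E$, each removal of an arrow multiplies the density by at most $\beta=6\sqrt{m/\alpha}$.

IV. It follows that

$$\frac M4\le\sum_{i=1}^M\Pr\nolimits_{\mathcal L_i}(\mathcal E,\ \text{output }\mathcal L_i)\le\beta^j\sum_{i=1}^M\Pr\nolimits_{\mathcal K}(\text{output }\mathcal L_i)\le\beta^j .$$

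Rearranging gives (ii). $\square$
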